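\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Structural heterogeneity without dynamical heterogeneity in random constraint satisfaction problems with long clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou and Wang linked the non-concavity of the overlap entropy $s(q)$ of a random constraint satisfaction problem to heterogeneous relaxation of Glauber dynamics on its solutions. We show that this link breaks when the clause length $K$ is large. Let $d$ be the mean number of clauses that block a spin. The entropy is non-concave for $4\le d\le2\ln K$, and clustering occurs near $d=\ln K+\ln\ln K$. We let first the system size and then $K$ tend to infinity. For random $K$-SAT with $1\le d\le2\ln K$, the equilibrium autocorrelation approaches that of independent spins, $\exp(-e^{-d}\tau)$, if and only if $e^d=o(K\ln K)$. The proof shows that a schematic mode-coupling equation holds as an inequality. For planted $K$-SAT and random not-all-equal $K$-SAT with $1\le d\le\ln K-C\ln\ln K$, where $C$ is an absolute constant, the four-point susceptibility on the time scale $e^d$ approaches the increasing function $1-\exp(-2e^{-d}\tau)$. The limit has no peak, up to a fraction $1-o(1)$ of the clustering density.
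\end{abstract}

\section{Introduction}

The solution space of a random constraint satisfaction problem with $N$ variables and about $\alpha N$ clauses of length $K$ changes in several steps as $\alpha$ grows. The best known step is the clustering transition at $\alpha_d$ \cite{KMRSZ,AC}. For large $K$ it is convenient to measure the density by
\[
d=\alpha K2^{-K}\quad\text{for $K$-SAT},\qquad d=\alpha K2^{1-K}\quad\text{for not-all-equal (NAE) $K$-SAT}.
\]
Up to a small correction, $d$ is the mean number of clauses that are violated when one spin of a typical solution is flipped. The clustering, or reconstruction, threshold lies at $d=\ln K+\ln\ln K+\gamma_*+o(1)$, with $\gamma_*\approx0.871$. This expansion was derived for hypergraph bicolouring by Budzynski and Semerjian \cite{BS}, and was proved for $K$-SAT by Wang, Yin, Yu and Zhang \cite{WYYZ}.

Zhou and Wang \cite{ZW}, continuing \cite{ZM,Z}, described an earlier transition. They found by the cavity method that the entropy $s(q)$ of solution pairs at overlap $q$ loses concavity at a density $\alpha_{cm}<\alpha_d$. In their simulations of $3$-SAT and $4$-SAT, the four-point susceptibility $\chi_4(\tau)$ of Glauber dynamics develops a peak at about the same density. They attributed the peak to trapping in communities of solutions, and suggested that an ergodic but heterogeneous configuration space will in general relax heterogeneously. How far does this hold? Does the loss of concavity have to leave a trace in the dynamics?

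In this paper we show that for large $K$ it does not. We take $N\to\infty$ first, and put
\[
\lambda=e^{-d},\qquad \theta=\frac{2e^d}{dK}.
\]
In all the ensembles below, $s(q)$ is non-concave for $4\le d\le2\ln K$ (Proposition~\ref{prop:nc}). The dynamics behaves as follows.
\begin{enumerate}
\item In random $K$-SAT with $1\le d\le2\ln K$, the autocorrelation approaches $e^{-\lambda\tau}$ as $K\to\infty$ if and only if $\theta\to0$. In that case almost every spin relaxes along this same curve from almost every solution. We bound the relaxation rate from both sides, and for large $d$ the bounds agree to first order in $\theta$ (Theorem~\ref{thm:relax}).
\item In planted $K$-SAT and random NAE-$K$-SAT with $1\le d\le\ln K-C\ln\ln K$, the susceptibility at times of order $e^d$ approaches $1-e^{-2\lambda\tau}$, its value for independent spins. For $d\le(1-\epsilon)\ln K$ this remains true for $K^{c\epsilon}$ relaxation times, with an absolute constant $c>0$ (Theorem~\ref{thm:chi}).
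\end{enumerate}
Thus non-concavity sets in at a vanishing fraction of $\alpha_d$, while a peak of $\chi_4$ on the relaxation time scale needs density $(1-o(1))\alpha_d$. We do not prove the second result for unplanted $K$-SAT.

The closest rigorous work is recent. Below the reconstruction threshold and for large $K$, typical solutions of random $K$-SAT are connected by single flips \cite{WYYZ}. They can be sampled by simulated annealing \cite{GSZ} and by single-site Glauber dynamics \cite{GD}. These results concern connectivity and sampling; to our knowledge, neither the relaxation function nor $\chi_4$ has been determined before at these densities. Recursive bounds on relaxation times on trees appear in \cite{BKMP,MS1}, and general inequalities between time and length scales in \cite{MS2}. Our bound has the form of the schematic mode-coupling equations \cite{G}. It is proved through the variational formula for the resolvent, a standard tool for interacting particle systems \cite{LQSY}.

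Section~\ref{sec:sat} treats the relaxation function and section~\ref{sec:chi} the susceptibility. Section~\ref{sec:out} lists what remains open. Two technical estimates are proved in the appendices.

\section{The random $K$-satisfiability problem}\label{sec:sat}

Configurations are vectors $\sigma\in\{\pm1\}^N$. A SAT clause forbids one pattern of spins on a set of $K$ variables, its support. An NAE clause forbids a pattern and its negative. A clause therefore forbids a fraction $p=2^{-K}$ or $p=2^{1-K}$ of the configurations, and $d=\alpha Kp$.

In the \emph{random} ensemble the formula $\Phi$ has $M$ independent uniform clauses, where $M$ is Poisson with mean $\alpha N$. In the \emph{planted} ensemble one first draws a uniform configuration, and then draws the $M$ clauses uniformly among those that it satisfies. Let $Z$ be the number of solutions. Given $M$, the planted formula has density $Z/\E[Z|M]$ with respect to the random one. Given the planted formula, the planted configuration is a uniform solution.

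Throughout, $K$ exceeds an absolute constant, and $N\to\infty$ with the other parameters fixed. The letter $C$ denotes absolute constants. A quantity is \emph{negligible} if it is $O(K^{-A})$ for every fixed $A$, uniformly in the stated range of parameters.

We use one published estimate on random formulas. For random $K$-SAT with $d\le3\ln K$, with probability tending to one,
\begin{equation}\label{eq:Z}
N^{-1}\ln Z\ \ge\ \ln2-d/K-2dp .
\end{equation}
This follows from \cite[Theorem 5.2]{CP}, where it is credited to \cite{ACR}. Monotonicity in $M$ allows a Poisson number of clauses. In particular the formula is satisfiable with probability tending to one, and we condition on this event. Inequality \eqref{eq:Z} also holds in the planted ensembles, because there $\PP(Z\le\eta\,2^N(1-p)^M)\le\eta$ for every $\eta>0$.

At most $4^Ne^{-N/8}$ pairs of configurations have overlap $q=N^{-1}\sum_i\sigma_i\sigma_i'$ above $1/2$. So \eqref{eq:Z} implies that two independent uniform solutions satisfy
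\begin{equation}\label{eq:ov}
\PP(q>1/2)\to0 .
\end{equation}

The next lemma is the second moment calculation of Achlioptas and Moore \cite{AM}.

\begin{lemma}\label{lem:nae}
For $d\le2\ln K$ and large $N$, the random and planted NAE ensembles are within total variation distance $C\sqrt{d/K}$.
\end{lemma}

\begin{proof}
A random clause forbids both members of a pair at overlap $q$ with probability at most $pw(q)$, where $w(q)=(\frac{1+q}2)^K+(\frac{1-q}2)^K$. This is an even polynomial with non-negative coefficients, with $w(0)=p$ and $w(1)=1$. Hence $w(q)-p\le q^2$. For $M\le3\alpha N/2$, averaging over a uniform pair of configurations gives
\[
\frac{\E[Z^2|M]}{\E[Z|M]^2}\le\E\Bigl(1+\frac{pq^2}{(1-p)^2}\Bigr)^M\le\E\,e^{2(d/K)Nq^2}\le(1-4d/K)^{-1/2}.
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Non-concavity of the entropy function}

As in \cite{ZW}, let $e^{Ns(q)}$ be the number of ordered pairs of solutions at overlap $q$, and let $Z(x)=\sum_qe^{N(s(q)+xq)}$. The following statement is included to make the comparison with the dynamics self-contained. Its proof is a first moment bound of the kind used in \cite{MMZ}, and the constant $4$ is not optimized.

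\begin{proposition}\label{prop:nc}
Let $4\le d\le2\ln K$ and $q_*=1-2\lceil N/K\rceil/N$. In each of the four ensembles, with probability $1-o_K(1)$ as $N\to\infty$, the value $s(q_*)$ lies at least $1/(10K)$ below the concave envelope of $s$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:nae} we may omit random NAE-SAT. Let $D=\lceil N/K\rceil$. Two configurations at distance $D$ are equal or opposite on a random $K$-set with probability at most $e^{-1}+2K^{-K}$. Let $w$ be the conditional probability that a clause forbidding one of them also forbids the other; it obeys the same bound.

In a planted ensemble, $\E[e^{Ns(q_*)}/Z]$ is the mean number of solutions at distance $D$ from the planted one. This is at most $\binom NDe^{-Nd(1-w)/K}$. In random $K$-SAT, $\E e^{Ns(q_*)}=2^N\binom NDe^{-Nd(2-w)/K}$. By Markov's inequality and \eqref{eq:Z}, in both cases
\[
K\bigl(s(q_*)-N^{-1}\ln Z\bigr)\le1+\ln K-d(1-e^{-1})+o_K(1).
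\]

For $x\ge0$ we have $Z(x)\ge Ze^{xN}$, from the diagonal pairs. Also $Z(x)\ge Z^2\cosh^Nx$: expanding $\prod_i(1+\sigma_i\sigma_i'\tanh x)$ and summing over pairs gives a sum of non-negative terms. With $y=Ke^{-2x}\le K$ we obtain
\begin{align*}
K\bigl(N^{-1}\ln Z(x)-xq_*-s(q_*)\bigr)\ge{}&\max\{0,\,K\ln(1+y/K)-d\}\\
&-1-\ln y+d(1-e^{-1})-o_K(1).
\end{align*}
The function $K\ln(1+y/K)-\ln y$ increases on $[2,K]$. Treating $y\le d$ and $y\ge d$ separately, we see that the right side is at least $d(1-e^{-1})-1-\ln d-o_K(1)$. This exceeds $0.13$ for $d\ge4$.

Up to $O(N^{-1}\ln N)$, the concave envelope at $q_*$ is $\inf_x(N^{-1}\ln Z(x)-xq_*)$. This function of $x$ is convex, and by \eqref{eq:ov} its derivative at $0$ is negative. So only $x\ge0$ matters.
\end{proof}

\subsection{Relaxation of Glauber dynamics}

We use the dynamics of \cite{ZW} in continuous time. Each spin attempts a flip at rate $1/2$, and the flip is accepted if it leads to a solution. The initial configuration is a uniform solution. Let $\mathcal L$ be the generator, and let $\phi_i$ be the indicator that spin $i$ is free to flip, so that $\mathcal L\sigma_i=-\phi_i\sigma_i$. Norms and inner products refer to the equilibrium measure. Define
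\[
q(\tau)=\frac1N\sum_i\sigma_i(0)\sigma_i(\tau),\qquad\bar q(\tau)=\E[q(\tau)|\Phi],\qquad\chi_4(\tau)=N\Var(q(\tau)|\Phi).
\]
A hat denotes a Laplace transform. We define the relaxation rate $\Gamma(z)$ at frequency $z$ by
\[
\hat q(z):=\int_0^\infty e^{-z\tau}\,\E\bar q(\tau)\,d\tau=\frac1{z+\Gamma(z)}.
\]
Independent spins with autocorrelation $e^{-\lambda\tau}$ would have $\Gamma\equiv\lambda$.

\begin{theorem}\label{thm:relax}
Consider random $K$-SAT with $K$ sufficiently large and $1\le d\le2\ln K$. The following hold for all large $N$.
\begin{itemize}
\item[(a)] For $K^{-10}\le z\le\lambda$,
\[
1-\Bigl(1+\frac5d\Bigr)\theta\ \le\ \frac{\Gamma(z)}\lambda\ \le\ 1-\Bigl(1-\frac1d\Bigr)\frac\theta{1+\theta}.
\]
\item[(b)] $\displaystyle\E\sup_{\tau\ge0}\frac1N\sum_i\bigl\|e^{\tau\mathcal L}\sigma_i-e^{-\lambda\tau}\sigma_i\bigr\|^2\le24\,\theta$.
\end{itemize}
\end{theorem}

The function $e^{\tau\mathcal L}\sigma_i$ is the mean of $\sigma_i(\tau)$ given the formula and the initial solution. Part (b) says that, for small $\theta$, there is no sizeable population of slow or fast spins. It also gives $\E\sup_\tau|\bar q(\tau)-e^{-\lambda\tau}|^2\le24\theta$. Conversely, if $\theta$ stays bounded below as $K\to\infty$, then $d\to\infty$, and part (a) at $z=\lambda$ keeps $\sup_\tau|\E\bar q(\tau)-e^{-\lambda\tau}|$ bounded below.

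\subsection{A mode-coupling inequality}

Say that two variables are at distance one if they share a clause. The \emph{depth-$r$ view} from a root variable consists of the clauses that contain a variable at distance less than $r$, together with the spins of all variables at distance at most $r$. Views are taken up to isomorphism and form a countable set $\Omega_r$. On $\Omega_r$ we run the dynamics in which only the spins at distance less than $r$ move.

For a reversible probability measure $\rho$ on $\Omega_r$, let $c_\rho(t)$ be the mean of the product of the root spins at times $0$ and $t$. By the spectral theorem, $c_\rho$ is a mixture of the functions $e^{-ut}$, $u\ge0$. For any reversible chain with Dirichlet form $\mathcal E$, and any $z>0$,
\begin{equation}\label{eq:var}
\langle h,(z-\mathcal L)^{-1}h\rangle=\sup_f\frac{\langle h,f\rangle^2}{z\|f\|^2+\mathcal E(f)} .
\end{equation}

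From $\rho$ we build a measure $\mathcal T\rho$ on $\Omega_{r+1}$. Give the root $o$ a uniform spin. For each sign of its literal, attach a Poisson number of clauses with mean $\alpha K/2=d2^{K-1}$. Give the other $K-1$ variables of each clause independent views from $\rho$ and independent uniform literal signs. Finally, condition on all these clauses being satisfied. Define
\[
F(c)=\exp\Bigl[d\Bigl(\frac{1+c}2\Bigr)^{K-1}\Bigr].
\]

\begin{lemma}\label{lem:mct}
If $\rho$ is reversible, then so is $\mathcal T\rho$. With $m(t)=F(c_\rho(t))-1$, for every $z>0$,
\[
\hat c_{\mathcal T\rho}(z)\le\Bigl(z+\frac1{e^d+\hat m(z)}\Bigr)^{-1}.
\]
\end{lemma}

\begin{proof}
Reversibility holds because $\mathcal T\rho$ is a reversible product measure conditioned on a set, and the dynamics is restricted to that set.

Let $\omega_\pm$ be the collection of root clauses, with their attached views, that are satisfied by $\sigma_o=\pm1$. Before the conditioning the two collections are independent, with a common law $\nu$. Call a clause \emph{threatening} if its $K-1$ other literals are false. Let $A$ be the event that a collection has no threatening clause, so that $\nu(A)=\lambda$. Under $\mathcal T\rho$ the spin $\sigma_o$ is uniform. Given $\sigma_o=\pm1$, the collections are independent, $\omega_\pm$ has law $\nu$, and $\omega_\mp$ has law $\nu(\cdot|A)$.

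Let $\mathcal E_0$ be the Dirichlet form of the dynamics in which the views of one collection evolve independently and ignore the root. Under this dynamics, the number of clauses that are threatening at time $0$ or at time $t$ is Poisson with mean $2d-d((1+c_\rho(t))/2)^{K-1}$. Therefore $h=1_A/\lambda-1$ has autocorrelation $m(t)$.

Given a test function $f$, let $g_\pm(\omega_\pm)$ be its mean over $\omega_\mp$ at $\sigma_o=\pm1$. While $\sigma_o=\pm1$, the collection $\omega_\pm$ evolves without regard to the root, and the root can flip exactly when $\omega_\pm\in A$. Drop the moves of $\omega_\mp$ from $\mathcal E(f)$ and apply Jensen's inequality:
\[
z\|f\|^2+\mathcal E(f)\ge\frac12\sum_\pm\bigl(z\nu(g_\pm^2)+\mathcal E_0(g_\pm)\bigr)+\frac\lambda4\bigl(\nu(g_+|A)-\nu(g_-|A)\bigr)^2 .
\]
Write $a_\pm=\nu(g_\pm)$ and $b_\pm=\nu(g_\pm|A)-a_\pm=\nu(hg_\pm)$. By \eqref{eq:var},
\[
z\Var_\nu(g_\pm)+\mathcal E_0(g_\pm)\ge b_\pm^2/\hat m(z).
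\]
Put $a=(a_+-a_-)/2=\langle\sigma_o,f\rangle$ and $b=(b_+-b_-)/2$. Then
\[
z\|f\|^2+\mathcal E(f)\ge za^2+\frac{b^2}{\hat m(z)}+\lambda(a+b)^2\ge a^2\Bigl(z+\frac1{e^d+\hat m(z)}\Bigr).
\]
Now use \eqref{eq:var} again.
\end{proof}

With equality and $c_{\mathcal T\rho}=c_\rho=c$, the lemma would be the schematic mode-coupling equation $e^d\dot c+c+m*\dot c=0$ with memory kernel $m=F(c)-1$.

\subsection{Cavity analysis of the random formula}

Let $\rho_r^N$ be the empirical distribution of the $N$ depth-$r$ views in a random formula with a uniform solution. These random measures are tight, since the formula converges locally to a Poisson tree and spins take two values. Consider any subsequence along which $(\rho_r^N)_{r\ge0}$ converges in law, and call the limit $(\rho_r)_{r\ge0}$. We compare systems of $N-1$ and $N$ variables, in the manner of \cite{ASS}. The limit does not have to be identified.

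\begin{lemma}\label{lem:cav}
Almost surely every $\rho_r$ is reversible. For every $r$,
\[
\E\|\rho_{r+1}-\mathcal T\rho_r\|_{TV}\le\varepsilon_K:=2\sqrt{d(3/4)^{K-1}} .
\]
\end{lemma}

\begin{proof}
With probability tending to one, all balls of a fixed radius contain $o(N)$ variables. Flipping one spin or deleting one variable then changes $\rho_r^N$ by $o(1)$. Let $k$ denote the transition rates on $\Omega_r$. Detailed balance for the uniform measure on solutions gives
\[
\E\bigl[H(\rho_r^N)\bigl(\rho_r^N(\omega)k(\omega,\omega')-\rho_r^N(\omega')k(\omega',\omega)\bigr)\bigr]\to0
\]
for all views $\omega,\omega'$ and every bounded Lipschitz function $H$. This proves the first claim.

Let $\Phi'$ be obtained by deleting the variable $o=N$ and its clauses. Define a law $\mathbb Q$ as follows. Draw $\Phi$, a uniform solution $\sigma'$ of $\Phi'$, and a uniform spin $\sigma_o$. Then condition on the clauses of $o$ being satisfied. Given $(\Phi',\sigma')$ this event has probability exactly $\lambda$. Given $\Phi$ it has probability $W=Z(\Phi)/(2Z(\Phi'))$. Thus under $\mathbb Q$ the formula has density $W/\lambda$, and the configuration is a uniform solution of it.

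The number of clauses of $o$ violated by at least one of two given configurations is Poisson. Computing its mean shows that
\[
\E[W^2|\Phi']\le\lambda^2\,\E[F(q)|\Phi'],
\]
where $q$ is the overlap of two independent uniform solutions of $\Phi'$. By \eqref{eq:ov}, applied to $\Phi'$, the variance of $W/\lambda$ is at most $F(1/2)-1+o(1)$. So $\mathbb Q$ is within total variation distance $\varepsilon_K/2+o(1)$ of the true law.

Consider the joint law of the empirical measures and the depth-$(r+1)$ view from $o$. Under the true law, exchangeability shows that the view has conditional law $\rho^N_{r+1}$. Under $\mathbb Q$, the neighbours of $o$ are uniformly chosen and, with probability tending to one, far apart in $\Phi'$. So the view has conditional law $\mathcal T\rho_r^N$ in the limit. Pass to a further subsequence if needed. The two limiting joint laws are within $\varepsilon_K/2$, and so are their first marginals. The triangle inequality gives the second claim.
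\end{proof}

\subsection{Bounds on the relaxation rate}

We now prove Theorem~\ref{thm:relax}. It suffices to work along a subsequence as above, since the bounds that we obtain have room to spare.

\medskip\noindent\emph{The feedback coefficient.} Write $F(c)=\sum_nf_nc^n$, where $f_n\ge0$ and $f_0-1$ is negligible. Put $\theta_1=\sum_{n\ge1}f_n/n$. If $X_n$ is binomial with parameters $n$ and $1/2$, then
\[
\theta_1=\sum_{j\ge1}\frac{d^j}{j!}\,\E\bigl[1/X_{j(K-1)};\,X_{j(K-1)}\ge1\bigr].
\]
For $k\ge1$ we have $\frac1k\le\frac1{k+1}+\frac3{(k+1)(k+2)}$. This gives both $\E[1/X_n;X_n\ge1]\le2/n+12/n^2$ and $\sum_{j\ge1}d^j/(j\,j!)\le(1+3/d)e^d/d$. Consequently
\[
\theta_1\le(1+8/K)(1+3/d)\theta\le(1+4/d)\theta .
\]

\medskip\noindent\emph{The lower bound in (a).} Since $\Gamma\ge0$, we may assume that $(1+5/d)\theta<1$. Then $1-\theta_1\ge\theta/d\ge1/K$. Let $z_0=K^{-10}$, and let $\beta_r\le\infty$ be the least $\beta$ such that
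\[
\hat c_{\rho_r}(z)\le(z+1/\beta)^{-1}\qquad\text{for all }z\ge z_0 .
\]
Multiplying a function by $e^{-ut}$ shifts the argument of its transform from $z$ to $z+u$. So this inequality between $c_{\rho_r}$ and $e^{-t/\beta_r}$ survives multiplication of both by any mixture of decaying exponentials. Replacing one factor at a time, we find that the transform of $c_{\rho_r}^n$ is at most $\beta_r/n$ for $z\ge z_0$. The kernel $m_r=F(c_{\rho_r})-1$ therefore satisfies
\begin{equation}\label{eq:m}
\hat m_r(z)\le(f_0-1)/z_0+\theta_1\beta_r,\qquad\hat m_r(z)\le e^d/z_0\le K^{12}.
\end{equation}

By Lemma~\ref{lem:cav}, outside an event of negligible probability we have $\|\rho_{r+1}-\mathcal T\rho_r\|_{TV}\le\sqrt{\varepsilon_K}$ for all $r\le K^2$. The root flips at rate at most $1/2$. Hence $z(1-z\hat c_\rho(z))$ is the $\rho$-average of a function with values in $[0,1]$. Lemma~\ref{lem:mct} now gives
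\[
z\bigl(1-z\hat c_{\rho_{r+1}}(z)\bigr)\ge\frac1{e^d+\hat m_r(z)+1/z}-\sqrt{\varepsilon_K}\qquad(z\ge z_0).
\]
The inequality defining $\beta_{r+1}$ says exactly that the left side is at least $1/(\beta_{r+1}+1/z)$. The denominator on the right is at most $2K^{12}$. Thus \eqref{eq:m} yields
\[
\beta_1\le3K^{12},\qquad\beta_{r+1}\le e^d+\theta_1\beta_r+\text{negligible}.
\]
At $r=K^2$ we get $\beta_r\le e^d/(1-\theta_1)$, up to a negligible error.

In the finite formula, freezing the spins at distance $r$ or more from $i$ decreases the Dirichlet form. By \eqref{eq:var} it increases $\langle\sigma_i,(z-\mathcal L)^{-1}\sigma_i\rangle$. Averaging over $i$ gives $\limsup\hat q(z)\le\E\hat c_{\rho_r}(z)$, uniformly for $z_0\le z\le1$. Hence $\Gamma(z)\ge\lambda(1-\theta_1)$ up to a negligible error. This error is smaller than $\lambda\theta/d$.

\medskip\noindent\emph{The upper bound in (a).} Average all inner products over the formula and over a uniform root $o$. Formula \eqref{eq:var} then applies to $\hat q(z)$. The following estimates hold up to negligible errors.

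Lemma~\ref{lem:cav} with $r=0$ gives $\E\phi_o=\lambda$. Therefore $\mathcal E(\sigma_o)=\mathcal E(\sigma_o,\phi_o\sigma_o)=\lambda$. Let $J$ be the number of allowed flips that turn $\phi_o$ from $0$ to $1$. By reversibility,
\[
\mathcal E(\phi_o\sigma_o)=\E\phi_o+\tfrac12\E J .
\]
The variable $J$ is a function of the depth-$2$ view, and $J\le K-1$. In a tree, such a flip requires that exactly one clause blocks $o$, and that the flipped spin is a free spin of this clause. Lemma~\ref{lem:cav} with $r=0,1$ gives $\E J=d\lambda\,(K-1)\lambda\le2\lambda/\theta$.

Take $f=\sigma_o-b(\phi_o-\lambda)\sigma_o$ with $0\le b\le1$. Then $\langle\sigma_o,f\rangle=1$, and for $z\le\lambda$,
\begin{align*}
z\|f\|^2+\mathcal E(f)&\le z+\lambda\bigl[1-2b(1-\lambda)+b^2\bigl(z(1-\lambda)+(1-\lambda)^2+1/\theta\bigr)\bigr]\\
&\le z+\lambda\bigl[1-2b(1-\lambda)+b^2(1+1/\theta)\bigr].
\end{align*}
The choice $b=(1-\lambda)\theta/(1+\theta)$ gives $\Gamma(z)/\lambda\le1-(1-\lambda)^2\theta/(1+\theta)$. Since $(1-\lambda)^2\ge1-3/(4d)$, the stated bound follows and absorbs the errors.

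\medskip\noindent\emph{Part (b).} Let $\lambda u$ be distributed according to the spectral measure of $\sigma_o$, averaged over $o$ and $\Phi$. The left side of (b) is at most $\E\sup_t(e^{-ut}-e^{-t})^2\le1$, so we may assume $\theta\le1/12$. We have $\E u=\E\phi_o/\lambda\le1+\theta$. Part (a) at $z=\lambda$ gives $\E(1+u)^{-1}\le(2-6\theta)^{-1}\le\frac12+2\theta$. Hence
\[
\E\frac{(u-1)^2}{4(1+u)}=\E\Bigl[\frac1{1+u}-\frac12+\frac{u-1}4\Bigr]\le3\theta .
\]
Finally,
\[
\sup_t(e^{-ut}-e^{-t})^2\le\frac{(u-1)^2}{\max(1,u)^2}\le\frac{2(u-1)^2}{1+u}.
\]
This proves (b). \qed

\subsection{Summary for $K$-SAT}

For large $K$, the departure from independent relaxation is governed by $\theta$. When $d$ is large and $\theta$ small, the relaxation rate is $e^{-d}(1-\theta+o(\theta))$. At $d=\ln K+\ln\ln K+\gamma$ we have $\theta\to2e^\gamma$. The departure therefore becomes visible exactly when $d$ comes within a bounded distance of the clustering threshold. Nothing of order one happens to the shape of the relaxation function where $s(q)$ loses concavity.

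\section{The planted and not-all-equal problems}\label{sec:chi}

Theorem~\ref{thm:relax} concerns one spin at a time. The susceptibility sums the dynamical correlations of a spin with all the others, so it needs a separate argument.

\begin{theorem}\label{thm:chi}
There is an absolute constant $B$ with the following property. Consider planted $K$-SAT, or planted or random NAE-$K$-SAT, with $K$ sufficiently large and $d\ge1$. For $\tau>0$ put
\[
\varepsilon=\Bigl[\bigl(\max(1,\lambda\tau)\ln K\bigr)^B\,\frac{e^d}K\Bigr]^{1/12}.
\]
Then
\[
\limsup_{N\to\infty}\PP\Bigl(\bigl|\chi_4(\tau)-(1-e^{-2\lambda\tau})\bigr|>\varepsilon\Bigr)\le\varepsilon .
\]
An unsatisfiable formula is counted as a failure.
\end{theorem}

In particular $\varepsilon\to0$ if $\lambda\tau$ is bounded and $d\le\ln K-(B+1)\ln\ln K$. The same is true if $d\le(1-\epsilon)\ln K$ and $\lambda\tau\le K^{\epsilon/(2B)}$, for a fixed $\epsilon>0$.

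We may assume $\varepsilon<1$. By Lemma~\ref{lem:nae} it suffices to treat the planted ensembles, with $\varepsilon/2$ in place of $\varepsilon$. From now on we write $d$ for $\alpha Kp/(1-p)$. This changes $e^{-2\lambda\tau}$ by a negligible amount. Put
\[
T=2\max(\tau,e^d),\qquad L=\lambda T\ln^2K,\qquad\delta=\frac{Le^d}K=\frac{T\ln^2K}K .
\]
Taking $B$ large, we have $L^{100}\delta\le1$. In particular $d\le\ln K$, $\ln^2K\le L\le K$, $T\le K/\ln^2K$ and $\delta\ge1/K$. The time $\delta$ will be long enough for a set of $K$ spins to change, but so short that one spin seldom makes two attempts within it.

\subsection{Revealing the formula along the trajectory}

Give each clause of the planted formula an independent uniform label in $[0,d]$. For each possible clause that allows $\sigma(0)$, the labels of its copies then form a Poisson process of intensity $\binom{N-1}{K-1}^{-1}$. We reveal this process only as the dynamics needs it. At each attempted flip we search the clauses that could block it, in increasing order of label, and stop at the first one found.

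The search is driven by independent \emph{data} attached to the variables. The data of $i$ consist of a Poisson process of \emph{attempts} of rate $1/2$ on $[0,T]$, each with a list of \emph{candidates} $(U,u)$. The labels $u$ in a list form a Poisson process of rate $1$ on $[0,d]$, and each $U$ is an independent uniform $K$-set containing $i$. We call $i$ the \emph{owner} of the candidate, and the other $K-1$ variables its \emph{members}. We often denote a candidate by its set $U$.

For an attempt $a=(i,t)$, let $\xi_a$ be $\sigma(t-)$ with spin $i$ flipped. A candidate $(U,u)$ of $a$ stands for the unique clause with support $U$ that forbids $\xi_a$. Two attempts $a,b$ \emph{match on $U$} if their variables lie in $U$ and $\xi_a,\xi_b$ agree on $U$. In the NAE case they also match if $\xi_a,\xi_b$ are opposite on $U$. We define a match of $a$ with the \emph{origin} in the same way, using $\sigma(0)$ in place of $\xi_b$.

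Attempts are processed in order of time. Each receives a search level $\ell_a$, and may record a candidate.
\begin{itemize}
\item[(R1)] If $a$ matches an earlier attempt $b$ on the candidate recorded by $b$, reject $a$ and put $\ell_a=0$.
\item[(R2)] Otherwise, strike from the list of $a$ every $(U,u)$ such that, on $U$, the attempt $a$ matches the origin or an earlier attempt $b$ with $\ell_b\ge u$. If nothing remains, accept $a$ and put $\ell_a=d$. If something remains, reject $a$, record the remaining candidate with the least label, and let $\ell_a$ be that label.
\end{itemize}

These rules produce the Glauber trajectory of the planted ensemble. Indeed, an attempt $b$ has searched all labels up to $\ell_b$ on the clauses that contain its variable and forbid $\xi_b$. The only clauses found so far are the recorded ones, and the unsearched part of the Poisson process is still Poisson. A clause of the formula that forbids $\xi_a$ must contain the variable of $a$. Rule (R1) checks the known clauses, and rule (R2) samples the unsearched ones. At time $T$ we sample the rest of the formula. The rules involve only parities of numbers of flips, so we may take $\sigma(0)=(1,\dots,1)$.

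Let $\sigma^0(t)$ be the \emph{default} process: it starts at $\sigma(0)$, and flips a spin exactly at the attempts whose list is empty. Its spins are independent, and flip at rate $\lambda/2$.

\begin{proposition}\label{prop:var}
For $0\le t<t'\le T$, let $R=\sum_i\bigl(\sigma_i(t)\sigma_i(t')-\sigma_i^0(t)\sigma_i^0(t')\bigr)$. Then
\[
\limsup_{N\to\infty}\Var(R)/N\le L^{50}\delta .
\]
\end{proposition}

Let $R_o$ be the value of $R$ when all the data of the variable $o$ are deleted. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} and symmetry give $\Var(R)\le N\,\E(R-R_o)^2$.

Join the owner of each candidate to its members, and call the resulting graph $\mathcal G$. As $N\to\infty$, the graph with its data, rooted at $o$, converges locally to a tree $\mathbb T$. In $\mathbb T$ each variable is a member of a Poisson number of further candidates, with mean $(K-1)dT/2$. The subtree hanging from a member of a candidate, away from that candidate, is an independent copy of $\mathbb T$.

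Write $b\prec a$ if the attempt $b$ is earlier than $a$ and their variables are within distance two in $\mathcal G$. The outcome of $a$ is determined by the data and by the outcomes of such $b$. Appendix~\ref{app:tree} shows that on $\mathbb T$ every attempt has finitely many ancestors under $\prec$, and that $\E(R-R_o)^2$ converges to its value on $\mathbb T$. We work on $\mathbb T$, and all inductions below are along $\prec$.

\subsection{Comparison with independent spins}

A \emph{burst} is a maximal run $a_1,\dots,a_k$ of attempts of one variable with consecutive gaps less than $\delta$. Put $v_0=0$. Let $v_l$ be the least label in the list of $a_l$ that exceeds $v_{l-1}$, or $\infty$ if there is none. The burst is \emph{live} if $v_k=\infty$, and then its attempts and candidates are also called live. Any burst containing an empty list is live. A burst of one attempt is live only if its list is empty.

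A variable is \emph{irregular} if it has a live burst with $k\ge2$, and \emph{regular} otherwise. It is \emph{exceptional} if it has more than $K$ attempts, a burst of more than $L$ attempts, a list of more than $L$ candidates, or more than $L$ live bursts. All these notions depend only on the data of the variable itself.

Let $\Sigma$ be a set of variables. A candidate of an attempt at time $t$ \emph{passes the test for $\Sigma$} if, for every $t'\in[0,T]$:
\begin{itemize}
\item at least four regular members outside $\Sigma$ have $\sigma_j^0(t')=\sigma_j^0(t)$;
\item if $|t'-t|\ge\delta$, at least four regular members outside $\Sigma$ have $\sigma_j^0(t')\ne\sigma_j^0(t)$.
\end{itemize}
Let $\Sigma_0$ be the set of exceptional variables. Obtain $\Sigma_{n+1}$ from $\Sigma_n$ by adding the owner and members of every candidate that fails the test for $\Sigma_n$. The variables in $\Sigma=\bigcup_n\Sigma_n$ are \emph{spoiled}. Every candidate is either contained in $\Sigma$ or passes the test for $\Sigma$.

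The edge from the owner of a candidate to a member $j$ is \emph{open} if one of its endpoints is spoiled, or if the candidate is live and $j$ has a live attempt within time $\delta$ of it. Let $\mathcal C$ be the open cluster of $o$. We compare the runs with and without the data of $o$. In both runs, $\Sigma$ and the open edges are those defined from the full data.

\begin{lemma}\label{lem:det}
In both runs, an unspoiled variable flips only in live bursts, and a regular unspoiled variable follows its default trajectory. The variables outside $\mathcal C$ have the same trajectories in the two runs.
\end{lemma}

\begin{proof}
Consider an attempt $a=(i,t)$. Call a match of $a$ on $U$ \emph{relevant} if $U$ is a candidate of $a$, or the candidate recorded by the earlier attempt in the match.

Suppose that $U$ passes the test, and that its regular unspoiled members have followed their default trajectories before time $t$. Let $a$ have a relevant match on $U$ with $b=(j,t')$. The test provides witnesses other than $i,j,o$. They show that $t-t'<\delta$, and that $\xi_a$ and $\xi_b$ agree on $U$ rather than being opposite. If $j\ne i$, comparing the coordinates $i$ and $j$ shows that
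\begin{equation}\label{eq:both}
\text{both $i$ and $j$ have flipped in $[t',t)$.}
\end{equation}
Likewise, a relevant match with the origin forces $t<\delta$ and an earlier flip of $i$.

We prove the first assertion by induction. If $i$ is unspoiled, every candidate containing $i$ passes the test. So, as long as $i$ has not flipped in its current burst, its only relevant matches are with earlier attempts of that burst. It follows that, while $v_l<\infty$, the attempt $a_l$ is rejected and $\ell_{a_l}\le v_l$. Indeed, its candidate with label $v_l$ cannot be struck, because the earlier levels in the burst are at most $v_{l-1}$. A burst that is not live therefore contains no flip. A burst of one attempt has no relevant matches, and is accepted exactly when its list is empty. This proves the first assertion.

Call an attempt \emph{active} if it is live or its variable is spoiled. Only active attempts can be accepted. We show by induction that an active attempt $a=(i,t)$ with $i\notin\mathcal C$ has the same decision, level and recorded candidate in both runs. Suppose that in one of the runs $a$ has a relevant match on $U$ with $b=(j,t')$.

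If $U\subset\Sigma$, then all attempts on $U$ are active, and $U$ lies in the open cluster of $i$. By induction, $b$ has the same outcome in the other run, and the match occurs there too.

Otherwise $U$ passes the test, and $t-t'<\delta$. Then $b$ is active: either $j=i$, or $j$ is spoiled, or \eqref{eq:both} puts a flip in the burst of $b$. So the attempt to which $U$ belongs is active, whether it is $a$ or $b$. Consequently, every variable of $U$ with an active attempt in $[t',t]$ is the owner or is joined to the owner by an open edge. All these variables lie in the open cluster of $i$, which is disjoint from $\mathcal C$. By induction, $b$ has the same outcome in both runs, and the variables of $U$ make the same flips in $[t',t)$. Again the match occurs in the other run.

Matches with the origin are handled in the same way with $t'=0$. Rules (R1) and (R2) therefore give the same outcome for $a$.
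\end{proof}

\begin{lemma}\label{lem:perc}
$\PP(o\text{ is irregular or spoiled})\le CL^3\delta$, and $\E(|\mathcal C|^2-1)\le CL^{40}\delta$.
\end{lemma}

This lemma is proved in Appendix~\ref{app:perc}. By Lemma~\ref{lem:det}, $|R-R_o|\le4|\mathcal C|$. Moreover, $R=R_o$ when $\mathcal C=\{o\}$ and $o$ is regular and unspoiled. Hence $\E(R-R_o)^2\le CL^{40}\delta$, and Proposition~\ref{prop:var} follows.

\subsection{The susceptibility of a typical formula}

We now pass from the total variance to the variance for a fixed formula, which completes the proof of Theorem~\ref{thm:chi}. Let $X_1$ and $X_2$ be the overlaps of $\sigma(\tau)$ with $\sigma(0)$ and with $\sigma(2\tau)$, centred by their expectations and multiplied by $\sqrt N$. Define $Y_1,Y_2$ in the same way from $\sigma^0$. The variables $Y_1,Y_2$ are independent, with variance $V=1-e^{-2\lambda\tau}$. For large $N$ they satisfy $\E Y_k^4\le4$ and, by Proposition~\ref{prop:var},
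\[
\|X_k-Y_k\|_2\le\eta:=(2L^{50}\delta)^{1/2}\le1 .
\]

Let $\mathcal F$ be generated by $\Phi$ and $\sigma(\tau)$. By reversibility and the Markov property, $X_1$ and $X_2$ are independent and identically distributed given $\mathcal F$. Therefore
\[
\E\bigl(\E[X_2|\mathcal F]\bigr)^2=\E X_1X_2\le3\eta .
\]
Next let $h(x)=\min(x^2,\kappa)$. We have $\E|X_k^2-Y_k^2|\le3\eta$, and so
\[
\Var\bigl(\E[h(X_2)|\mathcal F]\bigr)=\operatorname{Cov}(h(X_1),h(X_2))\le C\kappa\eta,\qquad\E\bigl(X_2^2-h(X_2)\bigr)\le3\eta+4/\kappa .
\]
Taking $\kappa=\eta^{-1/3}$ gives $\E\bigl|\E[X_2^2|\mathcal F]-V\bigr|\le C\eta^{1/3}$.

By Jensen's inequality, the bounds on the two conditional moments remain valid when we condition on $\Phi$ alone. Since $\chi_4(\tau)=\Var(X_2|\Phi)$, we conclude that
\[
\E|\chi_4(\tau)-V|\le C(L^{50}\delta)^{1/6}.
\]
For large $B$ the right side is at most $\varepsilon^2/4$. Markov's inequality finishes the proof. \qed

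\subsection{Summary for the planted and not-all-equal problems}

For $4\le d\le\ln K-C\ln\ln K$ and large $K$, these models have a non-concave overlap entropy. Yet, on the relaxation time scale, their susceptibility is asymptotically that of independent spins. The proof also shows that the part of $\chi_4$ due to the choice of the initial solution vanishes in the limit. On these time scales, $\chi_4$ does not distinguish starting points with different mobilities.

\section{Outlook}\label{sec:out}

The correspondence between structural and dynamical heterogeneity proposed in \cite{ZW} cannot be extended to a general principle. This does not conflict with the simulations reported there. At their values $\alpha_{cm}(3)=3.7497$ and $\alpha_{cm}(4)=8.4746$, the parameter $\theta$ is close to $2$, and our theorems say nothing about such small $K$.

Three questions remain. The first is to prove Theorem~\ref{thm:chi} for unplanted $K$-SAT, where our comparison with the planted ensemble controls local averages but not their fluctuations. The second is to treat $\chi_4$ at all times, and for $d$ between $\ln K-C\ln\ln K$ and the clustering threshold. Theorem~\ref{thm:relax} suggests that a peak first appears at $\theta$ of order one, but we have not proved this. The third is to find the limiting relaxation function for fixed $\theta>0$, on which Theorem~\ref{thm:relax} gives only bounds.

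\appendix

\section{The percolation estimate}\label{app:perc}

We prove Lemma~\ref{lem:perc}.

\medskip\noindent\emph{Live bursts.} Given the attempt times, a burst of size $k$ is live exactly when a sum of $k$ independent unit exponentials exceeds $d$. This has probability $\lambda\sum_{n<k}d^n/n!$, independently for different bursts.

Insert attempts at $r$ given times into the process of one variable. The probability that they lie in distinct bursts, of sizes exceeding $n_1,\dots,n_r$, is at most
\[
\prod_l(n_l+1)(\delta/2)^{n_l}\le\prod_l\delta^{n_l}.
\]
To see this, count disjoint chains of $n_l$ further attempts with gaps less than $\delta$, split in $n_l+1$ ways between the two sides of the $l$th time.

The inserted attempts therefore lie in distinct live bursts with probability at most $(\lambda e^{d\delta})^r\le(3\lambda)^r$. If one specified burst must have size at least two, its factor becomes $\lambda(\delta+e^{d\delta}-1)\le3\lambda L\delta$. Integrate over one or two insertion times and use $\lambda T\le L$. For any interval $I$ this gives
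\begin{align}
\PP(\text{a live attempt in }I)&\le2\lambda|I|,\label{eq:live}\\
\PP(\text{irregular, with a live attempt in }I)&\le C\lambda|I|L^2\delta .\label{eq:irr}
\end{align}
In particular $\PP(\text{irregular})\le CL^3\delta$.

The same count bounds the probability of at least $r$ live bursts by $(3\lambda T/2)^r/r!$, and that of a burst longer than $L$ by $T\delta^{\lfloor L\rfloor}$. With Poisson tail bounds for the other two conditions, this shows that a variable is exceptional with negligible probability. If $n_c$ is its number of candidates, then $\E[(1+n_c)^3;\text{exceptional}]$ is negligible too, by Cauchy--Schwarz. A non-exceptional variable has at most $K^2$ candidates, $L^2$ live attempts and $L^3$ live candidates.

\medskip\noindent\emph{The test.} Fix a time $t$ and take at least $K-4$ variables with independent data. We claim that they pass the test for the empty set, with five witnesses in place of four, except with a negligible probability $\pi_0$.

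Partition $[0,T]$ into at most $K$ intervals of length at most $\delta$, cutting at $t$ and $t\pm\delta$ when these lie in $[0,T]$. Let $I$ be one of the intervals, at distance $h\ge\delta$ from $t$. A given variable has an odd number of default flips between $t$ and $I$, and none in $I$, with probability at least $\frac18\min(1,\lambda h)$. Default flips are live attempts. So by \eqref{eq:irr}, requiring the variable to be regular removes at most $C\min(1,\lambda h)L^3\delta$. The remaining probability is at least $\lambda\delta/10=L/(10K)$.

For any interval of the partition, the corresponding probability with an even number of flips is at least $1/4$. Chernoff's bound and a union bound over the intervals give $\pi_0\le CKe^{-L/C}$, which is negligible.

\medskip\noindent\emph{Spoiled variables.} Until a candidate fails the test, the sets $\Sigma_n$ evolve in the subtree of each of its members as they would in that subtree alone. Suppose that the candidate eventually fails, and choose any $K-4$ of its members. Then either they fail the test with five witnesses for the empty set, or at least two of them are spoiled within their own subtrees. We then say that the candidate is \emph{weak} on these members.

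Let $\zeta_n=\PP(o\in\Sigma_n)$. The root lies in $KdT/2\le K^2$ candidates on average, so
\[
\zeta_{n+1}\le\zeta_0+K^2\bigl(\pi_0+K^2\zeta_n^2\bigr).
\]
By induction, $\zeta_n\le2(\zeta_0+K^2\pi_0)$ for all $n$. Thus $\zeta=\PP(o\in\Sigma)$ is negligible, which proves the first claim of the lemma. A candidate is weak on $K-4$ independent members with probability at most $\pi=\pi_0+K^2\zeta^2$, which is also negligible.

\medskip\noindent\emph{The cluster size.} The quantity $|\mathcal C|^2-1$ counts the ordered pairs of variables in $\mathcal C$ other than $(o,o)$. Together with $o$, each pair spans an open subtree with $n\ge1$ edges and maximum degree at most three. There are at most $(n+1)^2$ shapes.

Fix the shape, the owner of each edge, and the kind of each vertex. The four kinds are: exceptional; spoiled but not exceptional; unspoiled and irregular; unspoiled and regular. There are at most $2^n4^{n+1}$ choices of owners and kinds. The owner of a live candidate is irregular, so each open edge has a spoiled or irregular endpoint. Hence at least $\lceil n/3\rceil$ vertices are spoiled or irregular.

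We bound the expected number of such subtrees by generating the data of their vertices outwards from $o$. A step to a member of a given candidate offers at most $K$ choices, each with fresh data. For a step from a member to an owner, the Poisson construction gives $K-1$ times the expected sum over the candidates in fresh data.

First consider a step between two unspoiled vertices. Recall that $K\lambda\delta=L$. If the parent is the owner, \eqref{eq:live} bounds the expected number of choices by $L^3\cdot K\cdot4\lambda\delta=4L^4$. If the child must also be irregular, \eqref{eq:irr} gives $CL^6\delta$. If the child is the owner, then it is irregular, and \eqref{eq:irr} gives
\[
K\cdot L^2\cdot L^3\cdot C\lambda\delta L^2\delta=CL^8\delta .
\]
So the step costs at most $L^9$, and at most $L^9\delta$ if the child is irregular. An irregular root costs at most $L^9\delta$.

Next, an edge with a spoiled endpoint costs at most $K$ times the number of candidates of its owner. This is at most $K^3$ unless the owner is exceptional. An exceptional vertex owns at most three edges of the subtree, and contributes the negligible factor $\E[(1+n_c)^3;\text{exceptional}]$.

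Finally, condition on the subtree and the data of its vertices. Let $k$ be the number of vertices that are required to be spoiled but not exceptional. Each of them lies in a candidate that fails the test. That candidate has at most three members in the subtree, so it is weak on $K-4$ members outside it. The vertex lies in at most $3K^2$ candidates on average. This necessary condition therefore has conditional probability at most $3K^2\pi$. Vertices at distance more than two share no candidate, and their conditions involve disjoint independent branches of $\mathbb T$. We can choose at least $k/10$ of the $k$ vertices at pairwise distances more than two. This gives a factor $(3K^2\pi)^{k/10}$.

Every spoiled vertex thus carries a negligible factor. Since $\delta\ge1/K$, this factor pays for its at most three edges, and still leaves a factor $\delta$ for itself and for each of its children. Summing over all choices, we obtain
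\[
\E(|\mathcal C|^2-1)\le\sum_{n\ge1}(n+1)^2\,2^n4^{n+1}L^{9(n+1)}\delta^{\lceil n/3\rceil}\le3\sum_{j\ge1}L^{30j+10}\delta^j\le6L^{40}\delta .
\]
This proves the lemma. \qed

\section{Passage to the tree}\label{app:tree}

Here $K,d,T$ are fixed, and the constants $C_1,C_2$ depend on them but not on $N$. We use the usual estimate on the speed of propagation; compare \cite{MS2}.

Deleting the data of $o$ can change only the descendants under $\prec$ of the attempts of $o$. Suppose that such a descendant lies at distance more than $2r$ from $o$, and take a chain with the fewest steps that reaches its variable. Minimality implies that the chain traces a self-avoiding path in $\mathcal G$, since any repeated vertex would give a shortcut. Its first $r$ steps give a self-avoiding path of length at most $2r$, with time-ordered attempts at $r+1$ distinct vertices.

If we ignore the time order, the expected number of these marked paths is at most $C_1^r$. Indeed, each variable owns at most two edges of the path, and its numbers of attempts and candidates have finite moments. Given $\mathcal G$ and the numbers of attempts, the attempt times are independent and uniform. The descendants therefore reach beyond distance $2r$ with probability at most $C_1^r/r!$.

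The same bound holds for ancestors, and it holds on $\mathbb T$. Since $\mathbb T$ is a local limit of finite graphs with a uniform root, an almost sure property of its root holds at all its vertices. So every attempt on $\mathbb T$ has finitely many ancestors and descendants. The difference $R-R_o$ on $\mathbb T$, defined as the sum of the changes of the individual terms, is then determined by a finite ball. Local convergence gives convergence of $R-R_o$ in law.

The exploration of $\mathcal G$ is dominated by a branching process whose offspring numbers have finite moments. So the size of the ball of radius $r$ has sixth moment at most $C_2^r$. By Cauchy--Schwarz,
\[
\sup_N\E|R-R_o|^3\le C\sum_{r\ge0}\bigl(C_2^{2r+2}C_1^r/r!\bigr)^{1/2}<\infty .
\]
Hence $\E(R-R_o)^2$ converges to its value on $\mathbb T$.

\end{document}
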